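\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vd}{vd}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\nM}{nM}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\sat}{sat}
\newcommand{\mvd}{\mu\!\vd}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\ins}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Variables with few occurrences:\\ finding the autarky, over arbitrary finite domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kullmann and Zhao proved that a lean boolean clause-set of surplus $k$ has a variable occurring at most $\nM(k)$ times, where $\nM(k)$ is the $k$-th non-Mersenne number. They conjectured that a non-trivial autarky can be found in polynomial time whenever this bound is violated, and they asked for an extension to non-boolean variables. We prove the conjecture and give such an extension. For a boolean multi-clause-set of surplus $k$ and minimum variable-degree $d$, we compute in polynomial time a non-empty partial assignment satisfying all but $\floor{d/2^{d-k}}$ of the clauses it touches. This is optimal for all $d>k\ge1$, and the number vanishes exactly when $d>\nM(k)$. Over arbitrary finite domains $D_v$, with literals ``$v\ne\ve$'', every lean multi-clause-set of surplus $k$ has a variable $v$ of degree at most $k+|D_v|-1+\floor{\sqrt{k-1}}$, which is sharp for every $k$. For domains of size at most $q$ we obtain a bound $\nM_q(k)=k+(q-1)\log_q k+O(q)$, with $\nM_2=\nM$. It is attained for all $k\le q^2$ and for infinitely many further $k$, and is always within $q-2$ of the optimum. A violation of either bound again yields a non-trivial autarky in polynomial time.
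\end{abstract}

\section{Introduction}

We investigate how often the rarest variable of a clause-set can occur before the clause-set is forced to have a non-trivial \emph{autarky}, a non-empty partial assignment which satisfies all clauses it touches. Clause-sets without such an assignment are called \emph{lean}; they include the minimally unsatisfiable ones. Repeated clauses are allowed throughout, and in this introduction every clause-set has at least one variable. For boolean $F$, the \emph{deficiency} $\delta(F)$ is the number of clauses minus the number of variables. The \emph{surplus} $\sigma(F)\le\delta(F)$ is the minimum, over non-empty sets $V$ of variables of $F$, of the number of clauses meeting $V$ minus $|V|$. By $\mvd(F)$ we denote the least number of occurrences of a variable.

Our point of departure is Theorem 4.1 of Kullmann and Zhao \cite{KZ11}: for lean boolean $F$,
\begin{equation}\label{eq:KZ}
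  \mvd(F)\le\nM(\sigma(F)),
\end{equation}
and a variable witnessing this can be chosen with at most $\sigma(F)$ occurrences of either sign. Here $\nM$ enumerates the natural numbers not of the form $2^n-1$. The function $\nM$ cannot be lowered at any argument \cite[Corollary 9.16]{KZ14}. The theorem has, however, two limitations, both caused by the saturation of minimally unsatisfiable clause-sets in its proof. First, if \eqref{eq:KZ} is violated, one learns that a non-trivial autarky exists, but not how to find it efficiently. That polynomial time suffices is Conjecture 4.3 of \cite{KZ11}. Second, the saturation method does not carry over to variables with more than two values, and a bound for such variables is the second open problem of \cite{KZ11}, posed there for minimally unsatisfiable clause-sets.

We remove both limitations. Let each variable $v$ have a finite domain $D_v$, let the literals be ``$v\ne\ve$'', and count $v$ with weight $|D_v|-1$ in deficiency and surplus. Our main result (Theorem \ref{thm:main}) gives, for lean $F$ of surplus $k$ with all domains of size at most $q$,
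\[
  \mvd(F)\le\nM_q(k)\le k+(q-1)(\log_q k+2)-1,
\]
where $\nM_q$ is explicit and $\nM_2=\nM$. With no restriction on the finite domains, it gives a variable $v$ with at most
\[
  k+|D_v|-1+\floor{\sqrt{k-1}}
\]
occurrences, which is sharp for all $k$. \emph{If a clause-set violates one of these bounds, then we find a non-trivial autarky in polynomial time.} The case $q=2$ proves the conjecture.

In the boolean case we show more (Theorem \ref{thm:bool}). Let $V$ realise the surplus $k$, and let $d$ be the least degree of a variable in $V$. Then there are $2^{d-k}$ different assignments to $V$ such that the numbers of touched clauses which they leave unsatisfied add up to at most $d$. For lean $F$ this forces $2^{d-k}\le d$, which is the same as $d\le\nM(k)$. For general $F$ it gives a sharp lower bound on the number of autarkies, and a sharp bound on how close one can get to an autarky.

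\paragraph{Related work}
The closest work is the long version \cite{KZ14} of \cite{KZ11}. Its Theorem 10.3 establishes \eqref{eq:KZ} in polynomial time by deleting clauses which some autarky satisfies, without producing the autarky. Finding it remains Conjecture 10.4 there, and is posed again in \cite{Ku16}. For minimally unsatisfiable boolean clause-sets, \cite{KZ14} lowers the bound by one for infinitely many deficiencies, and \cite{KZ15} gives lower bounds; we do not pursue this smaller class.

The theory of non-boolean clause-sets is due to Kullmann \cite{KuI,KuII}. For minimally unsatisfiable $F$ he shows $\mvd(F)\le q$ if $\delta(F)=1$, and $\mvd(F)\le q\cdot\delta(F)$ under an additional stability assumption \cite[Lemma 5.4, Corollary 5.10]{KuII}. Boolean translations are suggested in \cite{KZ11} as a source of further bounds, but none is worked out there.

Several of our tools come from earlier work. Passing to an inclusion-minimal set which realises the surplus is proposed in \cite[Subsection 4.3]{KZ11}, and our bookkeeping of degrees under boolean splitting follows that paper. Using the surplus to control the effect of splitting goes back to Szeider \cite{Sz04}. Lemma \ref{lem:extend} is a variant of the connection between satisfying assignments and maximum matchings found in \cite{FKS02} and generalised in \cite{KuI}. What we add is that splitting inside a minimal set preserves the equality of surplus and deficiency, so that saturation is not needed, together with an averaging argument which replaces this step for larger domains.

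\paragraph{Overview}
Section \ref{sec:prelim} fixes notation and collects facts on matchings. The numbers $\nM_q(k)$ are studied in Section \ref{sec:numbers}. The main results are stated in Section \ref{sec:main}, and proved for boolean variables in Subsection \ref{sec:bool} and in general in Subsection \ref{sec:general}. Section \ref{sec:sharp} gives the extremal examples, and Section \ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Clause-sets}

We work in the setting of \cite{KuI}. A variable $v$ has a finite \textbf{domain} $D_v$ with $|D_v|\ge2$ and the \textbf{weight} $w(v):=|D_v|-1$. It is boolean if $D_v=\{0,1\}$. Let $w(V):=\sum_{v\in V}w(v)$. A \textbf{literal} is a condition $v\ne\ve$ with $\ve\in D_v$, and a \textbf{clause} is a finite set of literals with pairwise different variables. By a \textbf{clause-set} we always mean a finite multiset of clauses, and copies of a clause are treated as different members. In algorithms, all domains and all copies are listed in the input.

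We write $c(F)$ for the number of clauses, $\var(F)$ for the set of variables, and $\delta(F):=c(F)-w(\var(F))$. The degrees $\ld_F(v\ne\ve)$ and $\vd_F(v)$ count the clauses containing the literal resp.\ the variable, and $\mvd(F):=\min_{v\in\var(F)}\vd_F(v)$. For a set $A$ of variables:
\begin{itemize}
\item $F\ins{A}$ consists of the clauses of $F$ all of whose variables lie in $A$;
\item $F[A]$ consists of the clauses of $F$ having a variable in $A$, each cut down to its literals over $A$.
\end{itemize}
If $\var(F)\ne\es$, the \textbf{surplus} $\sigma(F)$ is the minimum of $\delta(F[V])$ over $\es\ne V\sse\var(F)$. A set $V$ attaining the minimum \textbf{realises the surplus}.

\subsection{Autarkies}

An \textbf{assignment to $V$} is a map $\vp$ with $\vp(v)\in D_v$ for $v\in V$. It touches the clauses with a variable in $V$, and it satisfies those with a literal $v\ne\ve$ such that $v\in V$ and $\vp(v)\ne\ve$. Let $\sat_F(\vp)$ be the number of clauses of $F$ which it satisfies, and $u_F(\vp)$ the number which it touches but does not satisfy. Deleting the satisfied clauses, and then all literals over $V$, yields $\vp*F$. We call $\vp$ an \textbf{autarky} if $u_F(\vp)=0$, that is, if $\vp$ satisfies $F[V]$. It is non-trivial if $V\cap\var(F)\ne\es$, and $F$ is \textbf{lean} if it has no non-trivial autarky.

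\subsection{Matchings and slack}

The \textbf{slack} of a set $A$ of variables is $\slk_F(A):=w(A)-c(F\ins{A})$. This is a submodular function of $A$, and deleting clauses does not decrease it. Since variables may disappear under assignments, we work with finite sets $V\supseteq\var(F)$ and put $\delta_V(F):=c(F)-w(V)$. Counting clauses gives
\begin{align}
  c(F[A])-w(A)&=\delta_V(F)+\slk_F(V\sm A) &&(A\sse V),\label{eq:dual}\\
  \slk_{F[V\sm U]}(A)&=\slk_F(U\cup A)-\slk_F(U) &&(U\sse V,\ A\sse V\sm U).\label{eq:contract}
\end{align}

Give each variable $v$ exactly $w(v)$ \textbf{slots}. A \textbf{matching into $Y$} places some clauses into different slots of variables in $Y$, each clause at a variable which it contains. The clauses matched to $v$ forbid at most $|D_v|-1$ values, so some assignment to $Y$ satisfies all matched clauses. By Hall's theorem, a clause-set $H$ with $\var(H)\sse Y$ can be matched completely into $Y$ iff $\slk_H(A)\ge0$ for all $A\sse Y$. The same criterion, with reduced weights, applies when some slots are withdrawn.

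For arbitrary $H$ let $\rho_Y(H)$ be the largest number of clauses of $H$ which can be matched into $Y$. This is the rank function of a transversal matroid. So it is submodular in $H$, and every matchable part of $H$ extends to one of size $\rho_Y(H)$. By K\H{o}nig's theorem,
\begin{equation}\label{eq:koenig}
  \rho_Y(H)=\min_{A\sse Y}\big(w(Y\sm A)+c(H[A])\big).
\end{equation}
All these matchings can be computed in polynomial time. So can the minimum of a submodular function over the sets which contain and avoid prescribed elements. See \cite{Sch03} for these facts. By minimising $(|V|+1)\slk_F(U)\pm|U|$ we find inclusion-minimal and inclusion-maximal minimisers of the slack among the proper, or the non-empty proper, subsets $U$ of $V$. In particular, by \eqref{eq:dual}, an inclusion-minimal set realising the surplus is computable in polynomial time (compare \cite[Lemma 10.9]{KZ14}).

\begin{defi}
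$F$ is \textbf{tight on $V$} if $\var(F)\sse V$ and $\slk_F(U)\ge0$ for all $U\subsetneq V$. It is \textbf{critical on $V$} if in addition $\slk_F(U)\ge1$ for all $\es\ne U\subsetneq V$.
\end{defi}

Note that for $V\ne\es$ tightness excludes the empty clause.

\begin{lem}\label{lem:tight}
For every clause-set $F$:
\begin{enumerate}
\item If $V$ realises the surplus of $F$, then $F[V]$ is tight on $V$. If $V$ is inclusion-minimal with this property, then $F[V]$ is critical on $V$.
\item If $F$ is tight on $V$ and $U\subsetneq V$, then $F\ins{U}$ can be matched into $U$.
\item If $F$ is tight on $V$, then an assignment to $V$ satisfying all but at most $\max(0,\delta_V(F))$ clauses can be computed in polynomial time.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 is \eqref{eq:dual} applied to $F[V]$, and Part 2 is Hall's theorem. By the same theorem any $\min(c(F),w(V))$ clauses of $F$ can be matched into $V$, which gives Part 3.
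\end{proof}

So if $\sigma(F)\le0$, then we find a non-trivial autarky in polynomial time, and lean clause-sets with at least one variable have surplus at least $1$.

\section{Non-Mersenne numbers for larger domains}\label{sec:numbers}

Fix an integer $q\ge2$ and let $r:=q-1$. This section is purely arithmetical. The proof of the main theorem uses from it only the monotonicity of $J_q$ and Lemma \ref{lem:rec}.

\begin{defi}\label{def:nm}
For $s=mr+p$, with integers $m\ge0$ and $0\le p\le r$, let
\[
  T_q(s):=q^m(p^2+p+q),\qquad J_q(s):=T_q(s)-s-q.
\]
For integers $k\ge1$ let $s_q(k):=\max\{s\ge0:J_q(s)<k\}$ and
\[
  \nM_q(k):=k+q-1+s_q(k).
\]
\end{defi}
Remarks:
\begin{enumerate}
\item Since $r^2+r+q=q^2$, the two representations of a positive multiple of $r$ give the same value. The steps of $T_q$ are at least $2$, so $J_q$ is strictly increasing, with $J_q(0)=0$. Also $\nM_q$ is strictly increasing.
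\item From the definition and $T_q(s+r)=q\,T_q(s)$ we get
\begin{equation}\label{eq:J}
  J_q(s)=s^2\quad(s\le q),\qquad J_q(s)=q\,J_q(s-r)+rs\quad(s\ge r).
\end{equation}
\item The numbers $J_2(s)=2^{s+1}-s-2$, $s\ge1$, are the jump positions of $\nM$ \cite[Corollary 3.7]{KZ11}. Thus $\nM(k)=\nM_2(k)=k+\max\{n\ge1:2^n-n\le k\}$, and for $d>k\ge1$ we have
\begin{equation}\label{eq:equiv}
  d>\nM(k)\iff 2^{d-k}>d.
\end{equation}
\item $J_3$ begins $0,1,4,9,20,37,72$, and $\nM_3$ begins $3,5,6,7,9,10,11,12,13,15$.
\end{enumerate}

\begin{lem}\label{lem:size}
For $k\le q^2$ we have $s_q(k)=\floor{\sqrt{k-1}}$. For all $k\ge1$,
\[
  r(\log_q k-1)<\nM_q(k)-k\le r(\log_q k+2)-1.
\]
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq:J}. By induction, \eqref{eq:J} also gives $J_q(mr)+1\ge q^m$ for all $m\ge0$. For $m:=\floor{s_q(k)/r}$ we obtain $q^m\le k\le J_q((m+1)r)<q^{m+2}$, while $(m+1)r\le\nM_q(k)-k\le(m+2)r-1$.
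\end{proof}

\begin{lem}\label{lem:rec}
For integers $x\ge0$ and $t\ge1$:
\begin{enumerate}
\item $J_q(x+t)\le(t+1)J_q(x)+t(x+t)$ if $t\le r$.
\item $J_q(x+t)\le(t+2)J_q(x)+t(t+1)$ if $t\le r-1$.
\end{enumerate}
\end{lem}
\begin{proof}
First let $x<r$, so that $J_q(x)=x^2$, and put $Q:=(t+1)x^2+t(t+1)-J_q(x+t)$. Part 1 says $Q+t(x-1)\ge0$, and Part 2 follows from $Q\ge0$. If $x+t\le r$, then $Q=t(x-1)^2$ and $Q+t(x-1)=tx(x-1)$, and both are non-negative. Otherwise let $j:=r-t\ge0$ and $p:=x-j$, so that $x+t=r+p$ and $1\le p<t$. By \eqref{eq:J} we have $J_q(x+t)=qp^2+r(r+p)$, and expanding yields
\begin{align*}
  Q&=t(j-1)^2+pj(2t+1-p)-pt,\\
  Q+t(x-1)&=tj(j-1)+pj(2t+1-p).
\end{align*}
The second expression is non-negative, and so is the first if $j\ge1$.

Now let $x\ge r$. Part 1 is equivalent to $(t+1)T_q(x)-T_q(x+t)\ge t(r-t)$. The right side is non-negative, and the left side is multiplied by $q$ when $x$ grows by $r$. So Part 1 holds for all $x$. It implies Part 2, because $J_q(x)\ge rx\ge t(x-1)$ by \eqref{eq:J}.
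\end{proof}

\section{Autarkies and the surplus}\label{sec:main}

We state the main results first. The boolean case is proved in Subsection \ref{sec:bool}, the general case in Subsection \ref{sec:general}, and Subsection \ref{sec:reduction} iterates the algorithm. All algorithms are deterministic, and their polynomial time bounds do not depend on $q$ or $k$.

\begin{thm}\label{thm:main}
Let $F$ be a clause-set with $\var(F)\ne\es$, all domains of size at most $q$, and $k:=\sigma(F)\ge1$. Let $V$ be an inclusion-minimal set realising the surplus. Consider the statements:
\begin{enumerate}
\item[(a)] Some $v\in V$ has $\vd_F(v)\le\nM_q(k)-(q-|D_v|)$.
\item[(b)] All $v\in V$ and $\ve\in D_v$ have $\ld_F(v\ne\ve)\le k$.
\end{enumerate}
If (a) or (b) fails, then an assignment to $V$ which is an autarky for $F$ can be computed in polynomial time. In particular, both hold if $F$ is lean.
\end{thm}

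Using $\sigma(F)\le\delta(F)$, respectively Lemma \ref{lem:size} with $q$ large, we obtain:

\begin{corol}\label{cor:lean}
Let $F$ be lean (for example, minimally unsatisfiable), with $\var(F)\ne\es$ and $k:=\sigma(F)$.
\begin{enumerate}
\item If all domains have size at most $q$, then $\mvd(F)\le\nM_q(k)\le\nM_q(\delta(F))$.
\item Some $v\in\var(F)$ has $\vd_F(v)\le k+|D_v|-1+\floor{\sqrt{k-1}}$.
\end{enumerate}
\end{corol}

For boolean variables there is a quantitative form, which has no hypothesis on the degrees.

\begin{thm}\label{thm:bool}
Let $F$ be a boolean clause-set with $\var(F)\ne\es$, let $V$ realise the surplus $k:=\sigma(F)$, and let $d:=\min_{v\in V}\vd_F(v)$, so that $d>k$. Then there are pairwise different assignments $\vp_a$ to $V$, indexed by $a\in\{0,1\}^{d-k}$, with
\[
  \sum_a u_F(\vp_a)\le d.
\]
Each $\vp_a$ can be computed from $F$, $V$ and $a$ in polynomial time.
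\end{thm}

\begin{corol}\label{cor:bool}
In the situation of Theorem \ref{thm:bool}:
\begin{enumerate}
\item At least $2^{d-k}-d$ assignments to $V$ are autarkies for $F$.
\item An assignment $\vp$ to $V$ with $u_F(\vp)\le\floor{d/2^{d-k}}$ can be computed in polynomial time. This bound also holds with $\mvd(F)$ in place of $d$.
\item If $k\ge1$ and $\mvd(F)>\nM(k)$, then this $\vp$ is a non-trivial autarky. So Conjecture 4.3 of \cite{KZ11} is true.
\end{enumerate}
\end{corol}
\begin{proof}
At most $d$ of the $\vp_a$ are not autarkies, which gives Part 1. For Part 2, compute $\vp_a$ for $\min(2^{d-k},d+1)$ different $a$ and take the best one. We have $\mvd(F)\le d$, and $x/2^x$ is non-increasing on the positive integers. Part 3 follows with \eqref{eq:equiv}.
\end{proof}

\subsection{The special case of boolean clause-sets}\label{sec:bool}

Two steps alternate. A tight clause-set is reduced to a critical one by a matching, and splitting a critical clause-set on any variable gives two tight ones. Theorem \ref{thm:bool} is the following lemma applied to $F[V]$ and $n=d-k$. Here $n\le|V|$ holds because $d\le c(F[V])=k+|V|$.

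\begin{lem}\label{lem:bool}
Let $V$ be a set of boolean variables, $F$ tight on $V$, and $k:=\delta_V(F)$. Let $0\le n\le|V|$, and assume $\vd_F(v)\ge d:=k+n$ for all $v\in V$. Then there are pairwise different assignments $\vp_a$ to $V$, $a\in\{0,1\}^n$, each computable in polynomial time, with $\sum_a(c(F)-\sat_F(\vp_a))\le\max(0,d)$.
\end{lem}
\begin{proof}
We use induction on $n$. The case $n=0$ is Lemma \ref{lem:tight}, Part 3.

Let $n\ge1$. Choose an inclusion-maximal $U\subsetneq V$ with $\slk_F(U)=0$; the empty set has slack $0$, so $U$ exists. By Lemma \ref{lem:tight}, Part 2, some assignment $\psi$ to $U$ satisfies $F\ins{U}$. Let $W:=V\sm U$ and $G:=F[W]$. By \eqref{eq:contract} and the maximality of $U$, the clause-set $G$ is critical on $W$, and $\delta_W(G)=k$ by \eqref{eq:dual}. The variables of $W$ have the same degrees in $G$ as in $F$. From $k+n\le c(G)=k+|W|$ we get $n\le|W|$.

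Fix $v\in W$ and let $W':=W\sm\{v\}$. For $\ve\in\{0,1\}$ let $G_\ve:=\ins{v\to\ve}*G$, and let $i_\ve$ be the number of clauses of $G$ satisfied by $v\to\ve$. For $A\subsetneq W'$, the set $A\cup\{v\}$ is a non-empty proper subset of $W$. Since $G$ is critical,
\[
  c(G_\ve\ins{A})\le c(G\ins{A\cup\{v\}})\le|A|.
\]
So $G_\ve$ is tight on $W'$. We have $\delta_{W'}(G_\ve)=k+1-i_\ve$, and each variable of $W'$ has degree at least $d-i_\ve=\delta_{W'}(G_\ve)+(n-1)$ in $G_\ve$.

By induction there are $2^{n-1}$ assignments to $W'$ which in total leave at most $\max(0,d-i_\ve)$ clauses of $G_\ve$ unsatisfied. Extend them by $v\to\ve$ and by $\psi$, and prefix $\ve$ to their indices. As $i_0,i_1\ge0$ and $i_0+i_1\ge d$, we have
\[
  \max(0,d-i_0)+\max(0,d-i_1)\le\max(0,d).
\]
With all choices made by a fixed rule, computing one $\vp_a$ means following one branch of this recursion, which takes polynomial time.
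\end{proof}

\subsection{Proof of the general case}\label{sec:general}

Assigning a variable $v$ can lower the slack by $w(v)$, while criticality guarantees a slack of only $1$. For larger domains we therefore assign a whole set $U$ of minimum slack at once. The assignment has to satisfy $F\ins{U}$ and many further clauses. We find it by averaging over several values of one variable of $U$. The first lemma improves a given assignment by means of a matching.

\begin{lem}\label{lem:extend}
Let $H_0\sse H$ be clause-sets, and let $\beta$ be an assignment to $Y$ satisfying $H_0$. Then one can compute in polynomial time an assignment to $Y$ which satisfies $H_0$ and altogether at least $\rho_Y(H)$ clauses of $H$.
\end{lem}
\begin{proof}
Delete from the clauses all literals not over $Y$. Choose $Z\sse Y$ minimising $\slk_{H_0}$. Comparison with $\es$ gives $c(H_0\ins{Z})\ge w(Z)$. By \eqref{eq:contract} and Hall's theorem, the other clauses of $H_0$ can be matched into $Y\sm Z$. Extend them to a largest part of $H$ matchable into $Y\sm Z$. This part has at least $\rho_Y(H)-w(Z)$ clauses, none of them in $H_0\ins{Z}$. Assign $Y\sm Z$ according to the matching, and $Z$ according to $\beta$.
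\end{proof}

Let $R$ be a clause-set with $\var(R)\sse U$, let $v\in U$, and let $\es\ne E\sse D_v$. Denote by $R_E$ the clauses of $R$ which contain no literal $v\ne\ve$ with $\ve\notin E$. We call $(v,E)$ a \textbf{branching} for $(R,U)$ if
\begin{itemize}
\item for each $\ve\in E$ we are given an assignment $\beta_\ve$ to $U$ which satisfies $R$ and has $\beta_\ve(v)=\ve$, and
\item all clauses of $R_E$, with at most one exception, can be matched into $U\sm\{v\}$.
\end{itemize}

\begin{lem}\label{lem:average}
Let $(v,E)$ be a branching for $(R,U)$, where $R=F\ins{U}$ and $|E|=j+1$. Assume $c(F[A])-w(A)\ge\alpha$ whenever $v\in A\sse U$. Then one can compute in polynomial time assignments $\vp_\ve$ to $U$, $\ve\in E$, all satisfying $R$, with
\[
  \sum_{\ve\in E}\sat_F(\vp_\ve)\ge j\,(w(U)+\alpha)+c(R)-1.
\]
\end{lem}
\begin{proof}
Let $Y:=U\sm\{v\}$, $\rho:=\rho_Y$ and $d:=\vd_F(v)$. Let $N$ consist of the clauses of $F$ without the variable $v$, and $P_\ve$ of those containing $v\ne\ve$. These parts of $F$ are pairwise disjoint. Put $P:=\bigcup_{\ve\in E}P_\ve$.

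Apply Lemma \ref{lem:extend} to $H=N\cup P_\ve$, $H_0=R\cap H$ and the restriction of $\beta_\ve$ to $Y$. Then add $v\to\ve$, which satisfies all clauses outside $H$. The resulting $\vp_\ve$ satisfies $R$, and
\[
  \sat_F(\vp_\ve)\ge d-c(P_\ve)+\rho(N\cup P_\ve).
\]
Applying submodularity $j$ times gives $\sum_{\ve\in E}\rho(N\cup P_\ve)\ge j\rho(N)+\rho(N\cup P)$. Hence
\[
  \sum_{\ve\in E}\sat_F(\vp_\ve)\ge j\,(d+\rho(N))+(d-c(P))+\rho(N\cup P).
\]
For $A\sse Y$ we have $d+c(N[A])=c(F[A\cup\{v\}])\ge w(A)+w(v)+\alpha$. So \eqref{eq:koenig} yields $d+\rho(N)\ge w(U)+\alpha$. Finally, $R_E=R\cap(N\cup P)$, and $d-c(P)$ is the number of clauses outside $N\cup P$. Thus $d-c(P)\ge c(R)-c(R_E)$, while $\rho(N\cup P)\ge c(R_E)-1$.
\end{proof}

A single variable of slack $t$ has at least $t+1$ admissible values. A minimal set of slack $t$ with several variables provides one value more.

\begin{lem}\label{lem:branch}
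Let $|U|\ge2$ and $t\ge1$. Let $R$ be a clause-set without the empty clause, with $\var(R)\sse U$, $\slk_R(U)=t$, and $\slk_R(A)\ge t+1$ for all $\es\ne A\subsetneq U$. Then a branching $(v,E)$ for $(R,U)$ with $|E|=t+2$ can be computed in polynomial time.
\end{lem}
\begin{proof}
\emph{Case 1: some literal $y\ne\eta$ lies in two members $C_1,C_2$ of $R$.} Let $R'$ be $R$ without $C_1,C_2$. Put $g(A):=\slk_{R'}(A)-1$ if $y\in A$, and $g(A):=\slk_{R'}(A)$ otherwise. The function $g$ is submodular, it is at least $t$ on non-empty subsets of $U$, and $g(U)=t+1$. Every set with $g(A)=t$ contains $y$. So two such sets intersect, and by submodularity their union again has value $t$. These sets therefore do not cover $U$, and there is $v\in U$ with $g(A)\ge t+1$ for all $A\ni v$. We find it by submodular minimisation.

Withdraw one slot of $y$, and then $t+1$ slots of $v$, which is possible since $g(\{v\})\ge t+1$. By Hall's theorem, $R'$ can be matched into the remaining slots. For $z\in U$ obtain $D'_z$ from $D_z$ by removing the values forbidden by the clauses matched to $z$, and for $z=y$ also the value $\eta$. Each $D'_z$ is non-empty, $|D'_v|\ge t+2$, and every assignment taking its values in the sets $D'_z$ satisfies $R$.

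Choose $E\sse D'_v$ of size $t+2$. No clause matched to $v$ belongs to $R_E$. If $v=y$, then $C_1,C_2\notin R_E$, so all of $R_E$ is matched into $U\sm\{v\}$. If $v\ne y$, put $C_1$ into the withdrawn slot of $y$; then only $C_2$ can be left over.

\emph{Case 2: no literal occurs twice in $R$.} Take any $v\in U$, and note $w(v)\ge\slk_R(\{v\})\ge t+1$. Withdraw $t$ slots of $v$, and match $R$ into the remaining slots by Hall's theorem. Since $c(R)=w(U)-t$, the set $X$ of clauses matched to $v$ has exactly $w(v)-t$ members. It includes $R\ins{\{v\}}$, which has at most $w(v)-t-1$ members. So some $C\in X$ contains a second variable.

Let $E$ be the set of values of $v$ forbidden by no clause of $X\sm\{C\}$. Then $|E|=t+2$, and $R_E\sm\{C\}\sse R\sm X$ is matched into $U\sm\{v\}$. For $\ve\in E$, the clause-set $\ins{v\to\ve}*R$ consists of the clauses of $R$ without $v$ and at most one shortened clause. That clause is not empty, because the unit clauses on $v$ lie in $X\sm\{C\}$. So in $\ins{v\to\ve}*R$ the empty set has slack $0$, and all non-empty subsets of $U\sm\{v\}$ have slack at least $t$. A matching now supplies $\beta_\ve$.
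\end{proof}

We can now carry out the induction.

\begin{lem}\label{lem:induction}
Let $F$ be tight on $V\ne\es$, with $|D_v|\le q$ for all $v\in V$. Let $k:=\delta_V(F)$ and
\[
  s:=\min_{v\in V}\big(\vd_F(v)-w(v)-k\big)=\min_{v\in V}\slk_F(V\sm\{v\})\ge0.
\]
If $k\le J_q(s)$, then $F$ is satisfiable, and a satisfying assignment to $V$ can be computed in polynomial time.
\end{lem}
\begin{proof}
The two expressions for $s$ agree by \eqref{eq:dual}. We use induction on $|V|$. For $k\le0$ apply Lemma \ref{lem:tight}, Part 3. So let $k\ge1$. Then $s\ge1$, and hence $|V|\ge2$.

Let $t$ be the minimum slack of a non-empty proper subset of $V$, and let $U$ be an inclusion-minimal such subset with slack $t$. The sets $\{v\}$ and $V\sm\{v\}$ show $0\le t\le\min(q-1,s)$. Put $R:=F\ins{U}$ and $B:=V\sm U$, so that $c(R)=w(U)-t$.

Suppose that $\vp$ is an assignment to $U$ satisfying $R$. Then $\vp*F\sse F[B]$, and \eqref{eq:contract} gives $\slk_{\vp*F}(A)\ge\slk_F(U\cup A)-t$ for $A\sse B$. Thus $\vp*F$ is tight on $B$, and $\slk_{\vp*F}(B\sm\{v\})\ge s-t$ for all $v\in B$. By the induction hypothesis and the monotonicity of $J_q$, it suffices to find such a $\vp$ with
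\begin{equation}\label{eq:goal}
  k':=\delta_B(\vp*F)=k+w(U)-\sat_F(\vp)\le J_q(s-t).
\end{equation}

\emph{Case 1: $t=0$.} Satisfy $R$ by Lemma \ref{lem:tight}, Part 2. Then $\sat_F(\vp)\ge c(R)=w(U)$, and so $k'\le k\le J_q(s)$.

\emph{Case 2: $t\ge1$ and $U=\{v\}$.} Here $R$ consists of $w(v)-t$ unit clauses, so at least $t+1$ values of $v$ satisfy $R$. Outside $R$ there are $M:=\vd_F(v)-c(R)\ge k+s+t$ clauses containing $v$, and one of these values satisfies at least $tM/(t+1)$ of them. For this value, Lemma \ref{lem:rec}, Part 1, gives
\[
  (t+1)k'\le(t+1)(k+t)-t(k+s+t)=k-ts+t\le(t+1)J_q(s-t)+t.
\]
As $k'$ is an integer, \eqref{eq:goal} follows.

\emph{Case 3: $t\ge1$ and $|U|\ge2$.} By the minimality of $U$, its non-empty proper subsets have slack at least $t+1$. Looking at a singleton we get $t\le q-2$, and Lemma \ref{lem:branch} provides a branching with $|E|=t+2$. For $\es\ne A\sse U$ the set $V\sm A$ is a non-empty proper subset of $V$, so $c(F[A])-w(A)\ge k+t$ by \eqref{eq:dual}. Apply Lemma \ref{lem:average} with $j=t+1$ and $\alpha=k+t$, and let $\vp$ be the $\vp_\ve$ satisfying the most clauses. With Lemma \ref{lem:rec}, Part 2, we get
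\begin{align*}
  (t+2)k'&\le(t+2)(k+w(U))-(t+1)(w(U)+k+t)-(w(U)-t-1)\\
  &=k-t(t+1)+t+1\\
  &\le(t+2)J_q(s-t)+t+1.
\end{align*}
Again \eqref{eq:goal} follows by integrality.

Each case needs polynomial time and one recursive call with fewer variables, so the total time is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:tight}, the clause-set $G:=F[V]$ is critical on $V$, with $\delta_V(G)=k$. Variables and literals over $V$ have the same degrees in $G$ as in $F$. We have to satisfy $G$.

If (a) fails, then $\vd_G(v)-w(v)-k>s_q(k)$ for all $v\in V$. Since $k\le J_q(s_q(k)+1)$, Lemma \ref{lem:induction} applies.

If (b) fails, let $v\ne\ve$ lie in at least $k+1$ clauses of $G$, and let $H$ consist of the other clauses. Then $c(H)\le w(V)-1$. Together with criticality this gives $\slk_H(A)\ge1$ for all $\es\ne A\sse V$. So $H$ can be matched into $V$ with one slot of $v$ withdrawn. Hence $H$ is satisfied by an assignment giving $v$ a value different from $\ve$, and this assignment satisfies $G$.
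\end{proof}

\subsection{On autarky reduction}\label{sec:reduction}

Iteration extends the reduction of \cite[Theorem 10.3]{KZ14} to all finite domains, and supplies the autarky behind it.

\begin{corol}\label{cor:reduction}
Given a clause-set $F$ with domains of size at most $q$, one can compute in polynomial time an autarky $\vp$ such that $F':=\vp*F$ either has no variables, or has $\sigma(F')\ge1$ and $\mvd(F')\le\nM_q(\sigma(F'))$.
\end{corol}
\begin{proof}
While the conclusion fails for the current clause-set, Lemma \ref{lem:tight} or Theorem \ref{thm:main} yields an autarky for it which assigns a non-empty set of its variables, and we apply this autarky. The assigned sets are pairwise disjoint, and the union of these assignments is an autarky for $F$.
\end{proof}

In particular, every satisfying assignment to $\var(F')$ for $F'$ is completed by $\vp$ to one for $F$.

\section{On the sharpness of the bounds}\label{sec:sharp}

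As in \cite{KZ14}, the examples are built from full clauses, that is, clauses containing all variables.

\begin{lem}
For all $d>k\ge1$ there is a boolean clause-set $F$ of surplus $k$, with all variable-degrees equal to $d$, such that $u_F(\vp)\ge\floor{d/2^{d-k}}$ for every assignment $\vp$ to a non-empty subset of $\var(F)$. The surplus is realised by $\var(F)$, and exactly $\max(0,2^{d-k}-d)$ assignments to $\var(F)$ are autarkies.
\end{lem}
\begin{proof}
Take $n:=d-k$ variables and $d$ full clauses, distributed as evenly as possible over the $2^n$ possibilities. Then $\delta(F[A])=d-|A|$ for non-empty $A$. A non-empty assignment touches all clauses, and it satisfies no copy of the full clause falsified by any one of its total extensions. The satisfying total assignments correspond to the full clauses which are not used.
\end{proof}

So Parts 1 and 2 of Corollary \ref{cor:bool} are optimal for all $d>k\ge1$. For larger domains we add unit clauses.

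\begin{lem}\label{lem:box}
Let $q\ge2$, $1\le a\le q$, $n\ge1$ and $k\ge a^n-n(a-1)$. There is a lean clause-set $F$ with $n$ variables of domain size $q$ and $\sigma(F)=\delta(F)=k$, in which every variable has degree $k+q-1+(n-1)(a-1)$.
\end{lem}
\begin{proof}
Let $v_1,\dots,v_n$ have domain $\{1,\dots,q\}$. Take the unit clauses $\{v_i\ne\ve\}$ for all $i$ and all $\ve>a$. Add $N:=k+n(a-1)\ge a^n$ clauses $\{v_1\ne\ve_1,\dots,v_n\ne\ve_n\}$ with all $\ve_i\le a$, using each such clause at least once. Because of the unit clauses, a non-trivial autarky could use only values at most $a$. But then it would touch one of the $N$ full clauses without satisfying it. So $F$ is lean. For non-empty $A$ we have $\delta(F[A])=N-|A|(a-1)$, and every variable has degree $N+q-a$.
\end{proof}

\begin{corol}\label{cor:sharp}
Let $\Lambda_q(k)$ be the maximum of $\mvd(F)$ over the lean clause-sets of surplus $k$ with domains of size at most $q$. For all $q\ge2$ and $k\ge1$,
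\[
  \nM_q(k)-(q-2)\le\Lambda_q(k)\le\nM_q(k).
\]
The upper bound is attained if $k\le q^2$, and also if $q-1$ divides $s_q(k)$, for instance if $k=q^n-n(q-1)$ with $n\ge1$. Part 2 of Corollary \ref{cor:lean} is sharp for every $k$.
\end{corol}
\begin{proof}
Let $m:=\floor{s_q(k)/(q-1)}$. Then $k\ge J_q(m(q-1))+1=q^{m+1}-(m+1)(q-1)$. Lemma \ref{lem:box} with $a=q$ and $n=m+1$ gives $\Lambda_q(k)\ge k+q-1+m(q-1)$, which proves the lower bound and the case where $q-1$ divides $s_q(k)$. For $k\le q^2$ use $n=2$ and $a=\floor{\sqrt{k-1}}+1$. All variables then have degree $k+q-1+\floor{\sqrt{k-1}}$, which proves the remaining claims.
\end{proof}

The examples in general contain repeated clauses. For $k=q^n-n(q-1)$, and for $k=s^2+1$ with $1\le s<q$, they have no repetitions and are minimally unsatisfiable. At these deficiencies $\nM_q$ is therefore exact for minimally unsatisfiable clause-sets as well.

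\section{Conclusion and open problems}\label{sec:open}

Theorem \ref{thm:main} makes the degree bound of \cite{KZ11} constructive and extends it to all finite domains. For boolean clause-sets, Theorem \ref{thm:bool} derives it from a sharp inequality which holds without leanness. The following questions remain.
\begin{enumerate}
\item Determine $\Lambda_q(k)$ for all $k$ when $q\ge3$; Corollary \ref{cor:sharp} leaves a gap of up to $q-2$. For $q=3$ the first undecided value is $\Lambda_3(10)\in\{14,15\}$.
\item Find the sharp analogue of Theorem \ref{thm:bool} for larger domains.
\item Determine the complexity of deciding satisfiability of clause-sets with $\sigma(F)=\delta(F)$, when nothing is assumed about the degrees.
\end{enumerate}

\end{document}
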